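# Reasoning by Bigrams: A Short Proof that Chain of Continuous Thought Solves Graph Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2025) showed that a two-layer transformer with continuous thoughts solves directed graph reachability once the number of thoughts exceeds the diameter of the graph. Their proof parses the prompt with five token-gated attention heads, searches with a sixth, and bounds the softmax error through two thresholding MLPs. In this paper, we give a short, self-contained proof of the same theorem, with the same architecture, prompt and decoding rule. It uses one head per layer and one thresholding MLP, and it needs no error estimates. The main observation is that the edge list need not be parsed. Adjacent node tokens in the prompt form the input graph plus one extra edge, from the first candidate to the second, and this edge cannot change whether the first candidate is reachable. It therefore suffices to run an induction head on a set of tokens and to prefer the first candidate at the end.

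## 1 Introduction

A language model that reasons by chain of continuous thought (Hao et al., 2024) takes its last hidden state as its next input. Such a state can hold many tokens at once. Zhu et al. (2025, Theorem 1) used this freedom to implement breadth-first search in a two-layer transformer whose width is linear in the vocabulary size. Given an edge list, a root and two candidates, their model expands the search by one hop per thought and then names the reachable candidate.

The algorithm is elementary, and most of their proof concerns its implementation. Five *attention choosers*, each triggered by a particular token, move the edges, the candidates and the last thought to designated positions. Four propositions, one per sublayer, then follow signal and noise through the network.

In this work, we remove most of that argument by three observations.

1. **Bigrams suffice.** Reading every pair of adjacent node tokens as an edge adds only the edge from the first candidate to the second. The prediction can compensate for that edge, so one ungated previous-token head replaces all five choosers.
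2. **Only supports matter.** The second layer attends to every position whose predecessor is *contained* in the current thought. This set includes the relevant edges and also earlier thoughts, which contribute nothing new. A search step becomes a union of sets, and the second MLP can be linear.
3. **There are finitely many inputs.** The theorem bounds the sequence length. We can therefore argue with hard attention and return to softmax by one limit.

The resulting statement (Theorem 1 below) contains the original one. Section 4 proves it in full and invokes no earlier result about transformers.

### 1.1 Related works

**Continuous thought for reachability.** The theorem, the model and the idea of searching in superposition are due to Zhu et al. (2025). We also borrow their threshold activation and their idea of predicting by adding the candidates to the last thought. Theirs is the only earlier complete proof in this model that we know of. Later analyses change the model or assume part of the construction. Zhu et al. (2026) take the first-layer copying as given and use linear attention in the second layer. Gu and Fu (2026) also assume the copying. Izermine et al. (2026) treat a flow model with linear attention and a readout restricted to the two candidates. The first and last of these three works already track the support of a nonuniform superposition, as we do. All three rely on a first layer that extracts the edges.

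**Induction heads.** A previous-token head followed by a match-and-copy head is the induction circuit of Elhage et al. (2021) and Olsson et al. (2022). Sanford et al. (2024) study its multi-hop iteration. Our contribution is to apply a set-valued form of this circuit to the unparsed prompt and to show that the answer survives the extra edge.

**Standard constructions.** The shifting of sinusoidal encodings by rotations goes back to Vaswani et al. (2017). Recovering hard attention by scaling scores and rounding is well known; see Yang et al. (2024, 2025). Using sign vectors to make normalization a constant rescaling is folklore. We prove the instances we need.

## 2 Preliminaries

Sections 2 and 3 restate the setting of Zhu et al. (2025).

**Basic notations.** We write $a(v)$ for a coordinate of a vector $a$, $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. The indicator of a condition is $\mathbb I\{\cdot\}$. Layer normalization is $\mathsf{LN}(x)=x/\|x\|_2$. The convention $\mathsf{LN}(0)=0$ will matter only at outputs that are never read.

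**Tokens and embeddings.** The vocabulary $\mathsf{Voc}=\{1,\dots,V\}$ consists of node tokens and five special tokens $\langle s\rangle,\langle e\rangle,\langle Q\rangle,\langle R\rangle,\langle A\rangle$. The width is $d=3d_{\mathsf{TE}}+d_{\mathsf{PE}}$, where $d_{\mathsf{TE}}\ge V$ and $d_{\mathsf{PE}}\ge2$ is even. Fix any $U\in\mathbb R^{d_{\mathsf{TE}}\times V}$ with $U^\top U=I$. For $a,b,g\in\mathbb R^V$ and $p\in\mathbb R^{d_{\mathsf{PE}}}$, write

$$[a,b,g,p]=(Ua,\,Ub,\,Ug,\,p)\in\mathbb R^d .$$

The four blocks are the content, the first buffer, the second buffer and the position. Token $v$ has embedding $u_v=[e_v,0,0,0]$. Since $U$ preserves norms, and weight matrices can read with $U^\top$ and write with $U$, we specify all linear maps in these bracket coordinates.

**Transformer architectures.** On input $h_1,\dots,h_t\in\mathbb R^d$, the transformer adds a positional encoding to each vector and applies its layers in turn. Each layer has two steps.

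- Every attention head computes queries $q_i$, keys $k_j$ and values as linear functions of the layer's input. It adds to position $i$ the average of the values at positions $j\le i$, with weights proportional to $\exp\langle q_i,k_j\rangle$. We absorb the output matrix into the value.
- Every resulting vector $z$ is replaced by $\mathsf{LN}(\mathsf{MLP}(z))$. An MLP consists of one or more linear maps, without biases, separated by coordinatewise activations of our choice.

The output $\mathsf{TF}_\theta(h_1,\dots,h_t)$ is the final vector at position $t$. Like Zhu et al., we use the activation $\sigma(x)=\mathbb I\{x\ge\varepsilon\}$ with $\varepsilon>0$.

**Positional encodings.** Position $i$ receives $[0,0,0,p_i]$. Here $p_i$ lists the pairs $(\cos i\omega_\ell,\sin i\omega_\ell)$ for $\omega_\ell=M^{-2\ell/d_{\mathsf{PE}}}$ and $1\le \ell\le d_{\mathsf{PE}}/2$, with $M$ a positive integer. We use only the last pair, whose frequency is $1/M$.

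## 3 Problem Formulations

**Graph reachability.** An instance is a directed graph $\mathcal G$ on node tokens, with edges $(\mathtt s_1,\mathtt t_1),\dots,(\mathtt s_m,\mathtt t_m)$, together with a root $r$ and candidates $c_1,c_2$. Exactly one candidate is reachable from $r$. We call it $c^*$, and the task is to output it.

**Input structures.** The prompt has length $t_0=3m+6$ and reads

$$\langle s\rangle\ \ \mathtt s_1\ \mathtt t_1\ \langle e\rangle\ \cdots\ \mathtt s_m\ \mathtt t_m\ \langle e\rangle\ \ \langle Q\rangle\ c_1\ c_2\ \langle R\rangle\ r .$$

Its token embeddings are $h_1,\dots,h_{t_0}$.

**Chain of continuous thought.** The model generates the thoughts $h_{t_0+k}=\mathsf{TF}_\theta(h_1,\dots,h_{t_0+k-1})$ for $k=1,\dots,C$. Then $h_T=u_{\langle A\rangle}$ is appended at position $T=t_0+C+1$. For a readout matrix $W_O\in\mathbb R^{V\times d}$, the prediction is the index of the largest coordinate of $W_O\mathsf{TF}_\theta(h_1,\dots,h_T)$, taken over the whole vocabulary.

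## 4 Theoretical Results

We build the first layer in Section 4.1, and the second layer together with its search invariant in Section 4.2. The main theorem follows in Section 4.3, and Section 4.4 discusses the construction.

Our network has two free constants: a factor $\beta>0$ in the queries, and the threshold $\varepsilon$. We first study its **hard model**, in which every head averages uniformly over the visible positions of highest score and $\sigma(x)=\mathbb I\{x>0\}$. The hard model depends on neither constant.

### 4.1 Bigram encoder

Consider inputs $h_j=[a_j,0,0,0]$ in which each $a_j$ is nonnegative and nonzero. Let $X_j$ be the support of $a_j$ and let $x_j=\mathbf 1_{X_j}$. By convention $a_0=a_1$, so $X_0=X_1$.

**Lemma 1 (Bigram encoder).** *There is a first layer with one head whose output at position $j$ in the hard model is*

$$z_j=\lambda\left[x_j-\tfrac12\mathbf 1,\ \ x_{j-1}-\tfrac12\mathbf 1,\ \ \tfrac12\mathbf 1,\ \ 0\right],\qquad \lambda=\frac{2}{\sqrt{3V}}. \tag{1}$$

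*Proof.* Let the key be the last positional pair. Let the query be $\beta$ times that pair rotated by the angle $-1/M$. The score from $i$ to $j$ is then $\beta\cos\big((i-1-j)/M\big)$. As $\pi$ is irrational, it attains the value $\beta$ only at $j=i-1$. So each position attends to its predecessor, except position 1, which sees only itself. The head copies the content into the first buffer, leaving $[a_j,a_{j-1},0,p_j]$ at position $j$.

On input $[a,b,g,p]$, the MLP computes the $2V+1$ hidden units $\sigma(a)$, $\sigma(b)$ and $o=\sigma(\mathbf 1^\top b)$, and returns

$$\left[\sigma(a)-\tfrac o2\mathbf 1,\ \ \sigma(b)-\tfrac o2\mathbf 1,\ \ \tfrac o2\mathbf 1,\ \ 0\right].$$

Here $\sigma(a)=x_j$, $\sigma(b)=x_{j-1}$ and $o=1$. The first three blocks have $3V$ coordinates, all equal to $\pm\frac12$, so normalization multiplies by $\lambda$. ∎

Writing $z_j=[a,b,g,0]$, we have

$$a+g=\lambda x_j,\qquad b+g=\lambda x_{j-1},\qquad g-a=\lambda(\mathbf 1-x_j).$$

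Thus the second layer can read $x_j$, $x_{j-1}$ and $\mathbf 1-x_j$ by fixed linear maps.

### 4.2 Continuous thought searches the bigram graph

Let $\mathcal G^+$ be $\mathcal G$ with the edge $(c_1,c_2)$ added. From the form of the prompt, *a node $w$ immediately follows a node $v$ somewhere in the prompt if and only if $(v,w)$ is an edge of $\mathcal G^+$.* Let $S_k$ be the set of nodes reachable from $r$ in at most $k$ steps in $\mathcal G^+$.

**Second layer attention.** The single head has query and key

$$q_i=\beta\big(x_i-\mathbf 1,\ \ x_i(\langle A\rangle)\big),\qquad k_j=\big(x_{j-1},\ \ x_{j-1}(\langle Q\rangle)+x_j(\langle R\rangle)\big)$$

in $\mathbb R^{V+1}$. Its score is $-\beta\,\mathrm{cost}(i,j)$, where

$$\mathrm{cost}(i,j)=|X_{j-1}\setminus X_i|-\mathbb I\{\langle A\rangle\in X_i\}\Big(\mathbb I\{\langle Q\rangle\in X_{j-1}\}+\mathbb I\{\langle R\rangle\in X_j\}\Big). \tag{2}$$

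The first term drives the search, and the second lets $\langle A\rangle$ fetch the candidates. The value at $j$ is $\lambda(x_j+\frac12x_{j-1})$, written to the first buffer.

**Second layer MLP.** Let $P$ be the projection of $\mathbb R^V$ that zeroes the five special coordinates. The MLP is the linear map $[a,b,g,p]\mapsto[P(b+g),0,0,0]$.

Let $J_i$ be the set of positions $j\le i$ of least cost. The hard model outputs $\mathsf{LN}([y_i,0,0,0])$ at position $i$, where

$$y_i=P\Big(x_{i-1}+\frac1{|J_i|}\sum_{j\in J_i}\big(x_j+\tfrac12x_{j-1}\big)\Big). \tag{3}$$

**Lemma 2 (Continuous thought searches the bigram graph).** *In the hard model, for $0\le k\le C$, we have $h_{t_0+k}=[a,0,0,0]$ for a nonnegative vector $a$ with support $S_k$.*

*Proof.* For $k=0$ we have $h_{t_0}=u_r$. Assume the claim up to some $k<C$, and put $i=t_0+k$. Then $X_i=S_k$, so $\mathrm{cost}(i,j)=|X_{j-1}\setminus S_k|\ge0$.

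Every $v\in S_k$ occurs in the prompt before position $t_0$. Indeed, if $v\ne r$, then $v$ is the target of an edge of $\mathcal G^+$. The root either equals $c^*$ or is the source of the first edge on a path to $c^*$. The position following any such occurrence has cost zero, and therefore

$$J_i=\{j\le i: X_{j-1}\subseteq S_k\}.$$

All terms in (3) are nonnegative. Hence the support of $y_i$ consists of the nodes in

$$X_{i-1}\cup\bigcup_{j\in J_i}(X_{j-1}\cup X_j).$$

The positions following the occurrences just described contribute every $v\in S_k$ and all its out-neighbors in $\mathcal G^+$. So the support contains $S_{k+1}$.

No other node appears. The set $X_{i-1}$ is $\{\langle R\rangle\}$ or $S_{k-1}$. For $j\in J_i$, we have $X_{j-1}\subseteq S_k$, and also $X_j\subseteq S_k$ if $j\ge t_0$. If $j<t_0$, a node in $X_j$ immediately follows a node of $S_k$ in the prompt, so it lies in $S_{k+1}$.

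Thus $y_i\ge0$ has support $S_{k+1}$, and normalization preserves both properties. ∎

### 4.3 Reading out the prediction

**Theorem 1 (Continuous thought solves reachability with one head per layer).** *Fix $T_{\max}$ and any embeddings as in Section 2; for example, one may take $d=3V+2$. There are a two-layer softmax transformer $\theta$, with one head per layer, and a readout matrix $W_O$, both independent of the instance, with the following property. For every instance $(\mathcal G,r,c_1,c_2)$ and every $C\ge\mathrm{dist}_{\mathcal G}(r,c^*)$ with $t_0+C+1\le T_{\max}$, the prediction is $c^*$.*

The distance from $r$ to $c^*$ is at most the diameter of $\mathcal G$, so this implies Theorem 1 of Zhu et al. (2025).

*Proof.* Use the two layers above and $W_O=(u_1,\dots,u_V)^\top$.

*Step 1: the hard model is correct.* By Lemma 2, each $X_{j-1}$ with $j\le T$ is nonempty and does not contain $\langle A\rangle$, and no thought contains a special token. So (2) gives $\mathrm{cost}(T,j)=0$ at the two bigrams $(\langle Q\rangle,c_1)$ and $(c_2,\langle R\rangle)$, and $\mathrm{cost}(T,j)\ge1$ elsewhere. Since $X_{T-1}=S_C$, equation (3) shows that the logits are a positive multiple of

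$$y_T=\mathbf 1_{S_C}+\tfrac12e_{c_1}+\tfrac14e_{c_2}. \tag{4}$$

We have $c^*\in S_C$ because $\mathcal G^+$ contains $\mathcal G$.

- If $c^*=c_1$, then $y_T(c_1)=\frac32$, and every other coordinate is at most $\frac54$.
- If $c^*=c_2$, then $c_1\notin S_C$. Indeed, a shortest path from $r$ to $c_1$ in $\mathcal G^+$ would use no edge leaving $c_1$, so it would lie in $\mathcal G$. Hence $y_T(c_2)=\frac54$, and every other coordinate is at most $1$.

In both cases $c^*$ is the unique maximizer.

*Step 2: from the hard model to softmax.* There are finitely many pairs of a prompt and a number $C$ with $T\le T_{\max}$. In their hard runs, $\sigma$ is applied to finitely many numbers. Fix $\varepsilon>0$ smaller than all the positive ones. At each of these numbers, $\mathbb I\{x\ge\varepsilon\}$ is locally constant and agrees with $\mathbb I\{x>0\}$.

Fix one pair and let $\beta\to\infty$. We show by induction on the forward passes that each output of the actual network converges to the corresponding hard output. The inputs to a pass are token embeddings and earlier outputs. So they converge to the hard inputs, and they vanish outside the content block.

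Recall that the softmax of $\beta$ times a fixed vector converges to the uniform distribution on its maximizers. The first-layer scores are $\beta$ times numbers that depend only on positions, so the arguments of $\sigma$ converge to their hard values. By the choice of $\varepsilon$, the first layer outputs *exactly* (1) for all large $\beta$. The second-layer scores are then exactly $-\beta\,\mathrm{cost}(i,j)$, so its weights at the last position $i$ converge to the uniform distribution on $J_i$. The second MLP is linear, and $\mathsf{LN}$ is continuous at the limit because $y_i\ne0$. This completes the induction.

The final logits therefore converge to the hard logits, so $c^*$ is their unique maximizer for all large $\beta$. One finite $\beta$ serves all of the finitely many pairs. ∎

### 4.4 Discussions

**Role of containment.** An ordinary induction head would reward the overlap $|X_{j-1}\cap X_i|$. Earlier thoughts could then outscore every edge and stall the search. Penalizing $|X_{j-1}\setminus X_i|$ makes them tie with the relevant edges, where they are harmless. This is why the first layer can treat all positions alike.

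**Uniform superpositions.** Our thoughts have unequal weights and explore $\mathcal G^+$, which is enough for the theorem. As an intermediate step, Zhu et al. (2025, Lemma 2) obtain exactly uniform superpositions over the set $\mathcal V_k$ of nodes within $k$ steps of $r$ in $\mathcal G$. A small change to our network recovers that property as well. The proof is in Appendix A.

**Proposition 1 (Exact superposition).** *With one more first-layer head and a threshold in the second MLP, the network of Theorem 1 can be chosen so that, under the same hypotheses,*

$$h_{t_0+k}=\frac1{\sqrt{|\mathcal V_k|}}\sum_{v\in\mathcal V_k}u_v\quad(0\le k\le C),\qquad \mathsf{TF}_\theta(h_1,\dots,h_T)=u_{c^*}.$$

**Scope.** The constants $\varepsilon$ and $\beta$ depend only on $V$, $M$ and $T_{\max}$. As in the original proof, the attention scale is taken sufficiently large and is not optimized. Zhu et al. also discuss rotary encodings separately from their main theorem, and we do not treat that variant.

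## 5 Conclusions

We proved the reachability theorem for continuous thought using a previous-token head and one containment head. The search runs directly on the bigrams of the prompt, and the unequal candidate weights in (4) compensate for the one bigram that need not be an edge. The proof consists of an induction on sets, a comparison of logits and one limit. It would be interesting to know whether training a model with one head per layer finds this circuit.

## Appendix A: Proof of Proposition 1

This appendix is not needed for Theorem 1. We again begin in the hard model.

**Removing the extra edge.** Add a first-layer head with score $\beta\cos((i-2-j)/M)$ and value $-a_j(\langle Q\rangle)\mathbf 1$, written to the content. It attends to position $i-2$ when $i\ge3$. It attends to position 1 when $i\le2$, since $\cos(1/M)>\cos(2/M)$. Its output is therefore zero except at position $3m+4$, which holds $c_2$. There the content becomes $e_{c_2}-\mathbf 1\le0$.

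The two heads read the same input, so all buffers are unchanged. Hence (1) still holds, except that $x_{3m+4}$ is replaced by $0$ in the single vector $z_{3m+4}$. In the second layer, this changes no key, and no query at a position $i\ge t_0$. It only deletes $e_{c_2}$ from the value at position $3m+4$, which is the term that produced the extra edge. If $(c_1,c_2)$ is an edge of $\mathcal G$, it still appears in the edge list.

The proof of Lemma 2 now shows that $y_{t_0+k}\ge0$ has support $\mathcal V_{k+1}$ whenever $h_{t_0},\dots,h_{t_0+k}$ have nonnegative contents with supports $\mathcal V_0,\dots,\mathcal V_k$. Likewise, (4) holds with $\mathcal V_C$ in place of $S_C$.

**Equalizing the weights.** Replace the second MLP by

$$[a,b,g,p]\mapsto\Big[\sigma\big(P(b+g)-(a+g)(\langle A\rangle)\,\mathbf 1\big),\,0,\,0,\,0\Big].$$

At $i=t_0+k<T$, the argument of $\sigma$ is $\lambda y_i$. By induction, the output there is the normalized indicator of $\mathcal V_{k+1}$. At $i=T$, the argument is $\lambda(y_T-\mathbf 1)$. This vector is positive only at a candidate in $\mathcal V_C$, that is, only at $c^*$. So the final output is $u_{c^*}$.

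**Returning to softmax.** Repeat Step 2 of the proof of Theorem 1, choosing $\varepsilon$ below all positive arguments of $\sigma$ in both MLPs. The arguments in the second MLP converge to their hard values, at which $\sigma$ is locally constant. So for all large $\beta$, every output equals its hard value exactly. ∎
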